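\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lam}{\lambda}
\newcommand{\xo}{x^{(0)}}
\newcommand{\yo}{y^{(0)}}
\newcommand{\wo}{w^{(0)}}

\begin{document}
\title{A Short Proof of the Bounded Homotopy Path Theorem for Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dutta, Das and Jana attached a homotopy to the Karush--Kuhn--Tucker (KKT) system of the quadratic program of a linear complementarity problem. Their main theorem says that, for any matrix, the homotopy path from a strictly feasible point is smooth and bounded and leads to solutions of this system. In this article we give a short proof. Boundedness follows from two substitutions in one identity, with no case analysis and no regularity assumption. The argument includes the case in which the homotopy parameter tends to zero, which the original argument does not settle. As supplements, we treat the exceptional initial points and show that the path has a single limit. Examples show that this limit need not solve the complementarity problem for $P_0$-matrices or for nondegenerate matrices.

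\medskip
\noindent\textbf{Keywords:} Linear complementarity problem, homotopy method, bounded path, recession direction.

\medskip
\noindent\textbf{AMS subject classifications:} 90C33, 65H20, 90C20.
\end{abstract}

\section{Introduction}

A homotopy method deforms an easy system of equations into a hard one and follows the solutions along the way. Early methods of this kind are due to Eaves and Saigal \cite{ES}. Chow, Mallet-Paret and Yorke \cite{CMY} showed how Sard's theorem supplies a smooth path for almost every initial point. In each application, the remaining task is to show that the path does not escape to infinity.

Feng, Lin and Yu \cite{FLY} combined homotopy and interior point ideas to reach KKT points of nonconvex programs. Xu et al.\ \cite{XYF,XYFD} treated variational inequalities on unbounded sets under further conditions, such as the absence of a solution at infinity. For complementarity problems, boundedness of the path is usually derived from a matrix class. Yu et al.\ \cite{YHW} considered positive semidefinite matrices, and Zhao and Li \cite{ZL} studied a regularized central path for $P_0$ and $P_*$ problems.

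Dutta, Das and Jana \cite{DDJ} applied the combined homotopy to the quadratic program of the linear complementarity problem LCP$(q,A)$. Their main theorem \cite[Theorems 3.4 and 3.5]{DDJ} asserts that, for \emph{every} matrix $A$, the path is bounded and its limit points are KKT points. Their proof of boundedness runs through three theorems. It distinguishes cases according to which variables diverge and to the limit $\bar\lam$ of the homotopy parameter. From a divergent sequence it extracts a direction $\xi\ge0$ with $A\xi\ge0$, and for $0<\bar\lam<1$ it reaches the contradiction $\xi^tA\xi<0$. For $\bar\lam=0$ it obtains only $\xi^tA\xi=0$, which is no contradiction. The later paper \cite{DKDD} uses a similar case analysis for tensors, and \cite{DDn} builds a large bound into the feasible region. We know of no earlier complete proof. A journal version of \cite{DDJ} appeared as \cite{DD}. We have seen only its abstract, so all comparisons and theorem numbers refer to the arXiv text.

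The proof given here uses the same limiting direction as \cite{DDJ}. The new step is to multiply the homotopy equation by this direction \emph{before} passing to the limit. The homotopy parameter then cancels, and its limit plays no role. The other steps are standard: the curve is obtained as in \cite{CMY,FLY,DDJ}, and the multipliers are bounded by the usual argument with a strictly feasible point.

Section 2 fixes the notation and quotes the textbook results we need. In Section 3, Theorems \ref{smooth}--\ref{main} give the whole proof of the main theorem under the regular value hypothesis used in \cite{DDJ}. Section \ref{every} treats the remaining initial points. The examples of Section 4 show how far these statements can be taken.

\section{Preliminaries}

Vectors are columns, $x^t$ is the transpose of $x$, and $\|x\|$ is its Euclidean norm. Vector inequalities are read coordinatewise, and $R^n_+$ and $R^n_{++}$ are the closed and open positive orthants. The diagonal matrices formed from $x,w,z_1,z_2$ are written $X,W,Z_1,Z_2$.

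Fix $A\in R^{n\times n}$ and $q\in R^n$. Throughout, $w$ stands for $Ax+q$, and likewise for $\wo$, $w^k$ and $\bar w$. The problem LCP$(q,A)$ asks for $x$ with
\[
x\ge0,\qquad w\ge0,\qquad x^tw=0.
\]
Following \cite{DDJ}, put
\begin{align*}
\F&=\{x: x>0,\ w>0\}, & \F_1&=\F\times R^n_{++}\times R^n_{++},\\
\bar\F&=\{x: x\ge0,\ w\ge0\}, & \bar\F_1&=\bar\F\times R^n_{+}\times R^n_{+}.
\end{align*}
Our only assumption on $A$ and $q$ is that $\F\neq\emptyset$.

Smooth means $C^\infty$. A smooth map has $0$ as a \emph{regular value} if its derivative is onto at each of its zeros. Besides the implicit function theorem, the main proof uses the following two results, as does \cite{DDJ}.

\begin{lemma}[Parametrized Sard theorem \cite{CMY}]\label{sard}
Let $V\subset R^l$ and $U\subset R^m$ be open, and let $0$ be a regular value of a smooth map $\phi:V\times U\to R^k$. Then $0$ is a regular value of $\phi(a,\cdot)$ for almost every $a\in V$.
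\end{lemma}

\begin{lemma}[{\cite[Appendix]{M}}]\label{class}
A connected smooth one-dimensional manifold, with or without boundary, is diffeomorphic to a circle or to an interval. In particular, if it has exactly one boundary point, it is diffeomorphic to $[0,\infty)$.
\end{lemma}

The next lemma is used only in Section \ref{every}. A set is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is.

\begin{lemma}[{\cite[Chapters 2 and 8]{BCR}}]\label{semi}
\textup{(a)} A semialgebraic set has finitely many connected components, and they are semialgebraic.

\textup{(b)} Any two points of a connected semialgebraic set are joined in it by a continuous semialgebraic path.

\textup{(c)} A continuous semialgebraic path $g:[0,1]\to R^m$ is analytic outside a finite set. On each side of any point $s_0$, it is locally a convergent power series in $|s-s_0|^{1/N}$ for some integer $N\ge1$.
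\end{lemma}

\section{Main results}

We begin with the homotopy function of \cite{DDJ}. The KKT points of the quadratic program $\min\{x^t(Ax+q):x\in\bar\F\}$ are the solutions $y=(x,z_1,z_2)\in\bar\F_1$ of
\begin{equation}\label{kkt}
(A+A^t)x+q-z_1-A^tz_2=0,\qquad Z_1x=0,\qquad Z_2w=0.
\end{equation}
For an initial point $\yo=(\xo,z_1^{(0)},z_2^{(0)})\in\F_1$, the homotopy function is
\begin{equation}\label{hom}
H(y,\yo,\lam)=
\begin{bmatrix}
(1-\lam)\,[(A+A^t)x+q-z_1-A^tz_2]+\lam(x-\xo)\\[2pt]
Z_1x-\lam Z_1^{(0)}\xo\\[2pt]
Z_2w-\lam Z_2^{(0)}\wo
\end{bmatrix}.
\end{equation}
At $\lam=0$ the equation $H=0$ is \eqref{kkt}. At $\lam=1$ its only solution is $y=\yo$. Let
\[
S=\{(y,\lam)\in\F_1\times(0,1]: H(y,\yo,\lam)=0\}.
\]
Let $\Gamma$ be the connected component of $S$ containing $(\yo,1)$. Its \emph{limit set} $L$ consists of the points $\bar y$ for which $(\bar y,0)$ lies in the closure of $\Gamma$. We call $\yo$ \emph{regular} if $0$ is a regular value of $H(\cdot,\yo,\cdot)$ on $\F_1\times(0,1)$.

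The existence of the curve comes first.

\begin{theorem}\label{smooth}
Almost every $\yo\in\F_1$ is regular. For regular $\yo$ there is a diffeomorphism $s\mapsto(y(s),\lam(s))$ of $[0,\infty)$ onto $\Gamma$ which sends $0$ to $(\yo,1)$.
\end{theorem}

\begin{proof}
The matrix
\[
J=\begin{bmatrix} I&0&0\\ Z_1^{(0)}&X^{(0)}&0\\ Z_2^{(0)}A&0&W^{(0)}\end{bmatrix}
\]
is triangular with positive diagonal. Since $\partial H/\partial\yo=-\lam J$, Lemma \ref{sard} gives the first claim. For regular $\yo$, the implicit function theorem shows that $S$ is a smooth one-dimensional manifold where $\lam<1$. At the remaining point $(\yo,1)$ we have $\partial H/\partial y=J$, so near it $S$ is a smooth graph over an interval $1-\delta<\lam\le1$. Thus $\Gamma$ has exactly one boundary point, and Lemma \ref{class} applies.
\end{proof}

Next comes boundedness. The following theorem replaces Theorems 3.2--3.4 of \cite{DDJ} and their two corollaries.

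\begin{theorem}\label{bounded}
For every matrix $A$ and every $\yo\in\F_1$, the set $S$ is bounded.
\end{theorem}

\begin{proof}
Let $(y,\lam)\in S$ and put $c=(\xo)^tz_1^{(0)}+(\wo)^tz_2^{(0)}$. Summing the last $2n$ equations of $H=0$ gives
\begin{equation}\label{gap}
x^tz_1+w^tz_2=\lam c.
\end{equation}
Since $(A+A^t)x+q=w+A^tx$, the first $n$ equations give, for every $d\in R^n$,
\begin{equation}\label{key}
\lam\,d^t(x-\xo)=(1-\lam)\big[\,d^t(z_1-w)+(Ad)^t(z_2-x)\,\big].
\end{equation}

\emph{The vector $x$ is bounded.} Suppose that $(y^k,\lam_k)\in S$ and $\|x^k\|\to\infty$. Along a subsequence, $x^k/\|x^k\|$ tends to a unit vector $d$, and then $w^k/\|x^k\|\to Ad$. For large $k$ we have
\begin{equation}\label{dom}
0\le d\le x^k,\qquad 0\le Ad\le w^k,
\end{equation}
because $x^k$ and $w^k$ are positive, and their coordinates tend to infinity wherever those of $d$ and $Ad$, respectively, are nonzero. By \eqref{dom} and \eqref{gap}, the bracket in \eqref{key} is at most $(x^k)^tz_1^k+(w^k)^tz_2^k=\lam_kc$. Cancelling $\lam_k>0$, we get
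\[
d^t(x^k-\xo)\le c.
\]
Dividing by $\|x^k\|$ and letting $k\to\infty$ gives $1\le0$, a contradiction.

\emph{The vectors $z_1,z_2$ are bounded.} We may assume $\lam<1$. Take $d=x-\xo$ in \eqref{key}, so that $Ad=w-\wo$. The left side is nonnegative, hence so is the bracket. By \eqref{gap}, this says
\[
(\xo)^tz_1+(\wo)^tz_2\le\lam c-2x^tw+(\xo)^tw+(\wo)^tx.
\]
The right side is bounded because $x$ is. Since $\xo,\wo>0$ and $z_1,z_2>0$, the claim follows.
\end{proof}

The main theorem of \cite{DDJ} now follows by compactness.

\begin{theorem}\label{main}
Let $A$ be any matrix and let $\yo\in\F_1$ be regular, as almost every $\yo$ is. Then $\Gamma$ is a bounded smooth curve in $\F_1\times(0,1]$ starting at $(\yo,1)$, and $\lam(s)\to0$ as $s\to\infty$. The limit set $L$ is a nonempty subset of $\bar\F_1$, and each of its points solves \eqref{kkt}.
\end{theorem}

\begin{proof}
By Theorems \ref{smooth} and \ref{bounded}, $\Gamma$ is a bounded smooth curve. Every point $(y,\lam)$ of its closure satisfies $y\in\bar\F_1$ and $H=0$. In particular, the points of $L$ lie in $\bar\F_1$ and solve \eqref{kkt}. If $\lam>0$, then \eqref{hom} makes all the products $z_{1i}x_i$ and $z_{2i}w_i$ positive. So the point lies in $S$, and hence in $\Gamma$, which is closed in $S$. Therefore
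\begin{equation}\label{compact}
\Gamma\cap\{\lam\ge\varepsilon\}\ \text{ is compact for every }\varepsilon>0.
\end{equation}
Its preimage in $[0,\infty)$ is then bounded, so $\lam(s)<\varepsilon$ for all large $s$. Thus $\lam(s)\to0$, and $L\ne\emptyset$ because $y(s)$ is bounded.
\end{proof}

This completes the proof of the main theorem. The rest of the article is supplementary.

\begin{remark}
The bound on $x$ can be made explicit. Let $\rho$ be the largest distance from $\xo$ to a vertex of $\bar\F$, and let $(y,\lam)\in S$. By the Minkowski--Weyl theorem, $x=p+d$, where $p$ is a convex combination of vertices, $d\ge0$ and $Ad\ge0$. Then $d\le x$ and $Ad\le w$, so $(x-p)^t(x-\xo)\le c$ as above. For $r=\|x-\xo\|$ this gives $r^2\le\rho r+c$. Hence $\|x-\xo\|\le\rho+\sqrt c$ on $S$.
\end{remark}

The criterion of \cite[Theorem 3.6]{DDJ} for a limit point to solve LCP$(q,A)$ also has a short proof. For $(\bar x,\bar z_1,\bar z_2)\in L$, put $\Delta\bar x=\bar x-\bar z_2$ and $\Delta\bar w=\bar w-\bar z_1$.

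\begin{theorem}\label{iff}
The vector $\bar x$ solves LCP$(q,A)$ if and only if, for each $i$, we have $\Delta\bar x_i\Delta\bar w_i=0$ or $\bar z_{1i}+\bar z_{2i}>0$.
\end{theorem}

\begin{proof}
We know that $\bar x\in\bar\F$. If $\bar z_{1i}+\bar z_{2i}>0$, then $\bar x_i\bar w_i=0$ by \eqref{kkt}. Otherwise $\bar z_{1i}=\bar z_{2i}=0$, and $\bar x_i\bar w_i=\Delta\bar x_i\Delta\bar w_i$.
\end{proof}

\begin{remark}
The matrix $A$ is \emph{row sufficient} if $v_i(A^tv)_i\le0$ for all $i$ implies $v_i(A^tv)_i=0$ for all $i$. For such $A$, the vector $\bar x$ solves LCP$(q,A)$, by a theorem of Cottle, Pang and Venkateswaran \cite{CPV}. Indeed, \eqref{kkt} gives $A^t\Delta\bar x=-\Delta\bar w$ and hence
\[
\Delta\bar x_i(A^t\Delta\bar x)_i=-(\bar x_i\bar w_i+\bar z_{1i}\bar z_{2i})\le0\quad\text{for all }i.
\]
Theorems 3.7 and 3.9 of \cite{DDJ} claim the same conclusion for $P_0$-matrices (all principal minors nonnegative) and nondegenerate matrices (all principal minors nonzero). Examples \ref{exP} and \ref{exN} disprove these two claims.
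\end{remark}

\subsection{Arbitrary initial points}\label{every}

The statement of \cite[Theorem 3.5]{DDJ} does not repeat the regular value hypothesis on which its proof relies. Without that hypothesis, a cusp may be unavoidable (Example \ref{cusp}). The statement does hold for every initial point if a smooth curve is understood as a smooth map whose velocity is allowed to vanish. We deduce this from Theorem \ref{main} by a standard perturbation argument.

\begin{theorem}\label{all}
For every $\yo\in\F_1$, the set $L$ is nonempty and consists of solutions of \eqref{kkt} in $\bar\F_1$. For each $\bar y\in L$ there is a smooth map $\gamma:[0,1]\to R^{3n+1}$ with
\[
\gamma(0)=(\yo,1),\qquad \gamma([0,1))\subset\Gamma,\qquad \gamma(1)=(\bar y,0).
\]
If $\yo$ is regular, then $L$ is a single point.
\end{theorem}

\begin{proof}
Regularity was not used to prove \eqref{compact}, nor to show that the points of $L$ lie in $\bar\F_1$ and solve \eqref{kkt}.

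Suppose that $L=\emptyset$. Since $\Gamma$ is bounded, $\lam$ is bounded away from $0$ on it, so $\Gamma$ is compact by \eqref{compact}. By Lemma \ref{semi}(a), $S\setminus\Gamma$ is closed in the locally compact space $\Omega=\F_1\times(0,1]$. So $\Gamma$ has a compact neighbourhood $K$ in $\Omega$ with $K\cap S=\Gamma$. The boundary of $K$ relative to $\Omega$ is compact and contains no zero of $H(\cdot,\yo,\cdot)$. For $y'$ close to $\yo$ it contains no zero of $H(\cdot,y',\cdot)$ either, and $(y',1)\in K$. Choose such a $y'$ that is regular. Its curve cannot leave $K$, yet $\lam\to0$ along it by Theorem \ref{main}. This contradicts the compactness of $K\subset\Omega$.

Let $\bar y\in L$. The set $\Gamma\cup\{(\bar y,0)\}$ is connected and semialgebraic. By Lemma \ref{semi}(b) it contains a continuous semialgebraic path $g$ from $(\yo,1)$ to $(\bar y,0)$. We may assume that $g$ is defined on $[0,1]$ and first reaches $(\bar y,0)$ at $s=1$. Let $E$ be the finite set consisting of $0$, $1$ and the points where $g$ is not analytic. Choose a smooth increasing bijection $\varphi$ of $[0,1]$ which fixes each $s_0\in E$ and satisfies $|\varphi(s)-s_0|=\exp(-1/|s-s_0|)$ near it. By Lemma \ref{semi}(c), on each side of $s_0$ the map $\gamma=g\circ\varphi$ is an analytic function of $\exp(-1/(N|s-s_0|))$. So all its derivatives tend to $0$ at $s_0$, and $\gamma$ is smooth.

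Finally, let $\yo$ be regular. Under Theorem \ref{smooth}, $\gamma([0,1))$ corresponds to a subinterval of $[0,\infty)$ which contains $0$ and on which $\inf\lam(s)=0$. This subinterval must be all of $[0,\infty)$. Hence $\Gamma\cup\{(\bar y,0)\}=\gamma([0,1])$ is closed, and $L=\{\bar y\}$.
\end{proof}

\section{Numerical Examples}

All computations in this section are exact.

\begin{example}\label{exP}
Let $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$ and $q=\begin{bmatrix}-1\\1\end{bmatrix}$, so that $w=(x_2-1,\,1)^t$ and $(1,2)^t\in\F$. For every $\tau\ge0$, the point
\[
x=(\tau,1)^t,\qquad z_1=0,\qquad z_2=(\tau+1,0)^t
\]
solves \eqref{kkt}. Thus the zeros of $H$ at $\lam=0$ form an unbounded set, although $S$ is bounded. The direction $\xi=(1,0)^t$ satisfies $A\xi\ge0$ and $\xi^tA\xi=0$. This shows why the limiting equations at $\bar\lam=0$ cannot by themselves prove Theorem \ref{bounded}.

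The matrix $A$ is a $P_0$-matrix, and $L\neq\emptyset$. But $x_2w_2\ge1$ on $\bar\F$, so no point of $L$ yields a solution of LCP$(q,A)$.
\end{example}

\begin{example}\label{exN}
Let $A=\begin{bmatrix}-1&1\\0&1\end{bmatrix}$ and $q=\begin{bmatrix}-1\\1\end{bmatrix}$. The principal minors are $-1,1,-1$, so $A$ is nondegenerate. Since $(1,3)^t\in\F$, our theorems apply and $L\neq\emptyset$. On $\bar\F$ we have $x_2\ge1$ and $w_2\ge2$, so again LCP$(q,A)$ has no solution.
\end{example}

\begin{example}\label{cusp}
Let $n=2$, $A=-I$ and $q=(2,2)^t$, with initial point
\[
\xo=\big(\tfrac74,\tfrac{11}6\big)^t,\qquad
z_1^{(0)}=\big(\tfrac{27}{112},\tfrac9{44}\big)^t,\qquad
z_2^{(0)}=\big(\tfrac{125}{16},\tfrac{25}2\big)^t.
\]
We show that every differentiable path in $S$ which starts at $(\yo,1)$ and has $\lam\to0$ has zero velocity somewhere. So regularity cannot be dropped from Theorem \ref{main}, and the velocity in Theorem \ref{all} must be allowed to vanish.

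Put $u_i=1-x_i$, so that $w_i=1+u_i$. Let
\[
p_1(u)=(u-\tfrac14)^3,\qquad p_2(u)=(u-\tfrac14)^2(u-\tfrac13),
\]
and let $\sigma_1=\frac34$ and $\sigma_2=\frac56$ be the sums of their roots. The data satisfy $\xo_i=1+\sigma_i$, $z^{(0)}_{1i}\xo_i=p_i(1)$ and $z^{(0)}_{2i}\wo_i=-p_i(-1)$. For $0<\lam<1$, eliminating $z_1$ and $z_2$ from $H=0$ gives
\[
\frac{2u_i}{\lam}-\frac{u_i+\sigma_i}{1-\lam}=\frac{p_i(1)}{1-u_i}+\frac{p_i(-1)}{1+u_i}\qquad(i=1,2).
\]
Subtracting $2(u_i-\sigma_i)$ from both sides, we obtain
\begin{equation}\label{cuspeq}
(1-2\lam)\left[\frac{2u_i}{\lam}+\frac{u_i+\sigma_i}{1-\lam}\right]=\frac{2p_i(u_i)}{1-u_i^2}\qquad(i=1,2).
\end{equation}
The path starts with $u_2=-\frac56$ and meets $\lam=\frac12$, where $u_2\ge\frac14$. So $u_2=\frac14$ at some interior time $s_0$. At that time \eqref{cuspeq} forces $\lam=\frac12$, and then $u_1=\frac14$.

Near $s_0$ both brackets are positive. Hence $1-2\lam$, $p_1(u_1)$ and $p_2(u_2)$ agree up to positive continuous factors. As $p_2(u_2)\le0$ there, $\lam$ has a local minimum and $u_1$ a local maximum at $s_0$. Thus $\lam'(s_0)=u_1'(s_0)=0$. Moreover $|u_2-\frac14|=O(|u_1-\frac14|^{3/2})$, so $u_2'(s_0)=0$. Since $z_1$ and $z_2$ are smooth functions of $(u_1,u_2,\lam)$, the whole velocity vanishes at $s_0$.
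\end{example}

\section{Conclusion}

The bounded homotopy path theorem of Dutta, Das and Jana rests on the identity \eqref{key}. Substituting a recession direction bounds $x$, and substituting $x-\xo$ bounds the multipliers. Both bounds are uniform in $\lam\in(0,1]$ and hold for every matrix and every initial point in $\F_1$. For almost every initial point the path is a smooth curve converging to one KKT point. For the others a smoothly parametrized path to a KKT point still exists, though it may have a cusp. The KKT point solves the linear complementarity problem when the matrix is row sufficient, but need not do so for $P_0$-matrices or nondegenerate matrices.

\end{document}
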